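# The Exact Price of Limited Over-Parameterization in Asymmetric Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the sample complexity of Asymmetric Tensor PCA of every order $k\ge4$ for gradient-based algorithms with $S$ parameters, over the whole range $d\le S\le d^k$. The same answer holds for arbitrary one-pass algorithms with $S$ bits of memory when each sample is sufficiently weak. It differs polynomially from the known lower bound $d^k/S$. The sample complexity reaches the spectral threshold $d^{k/2}$ at $S=d^{\lceil k/2\rceil}$. It then stays there until $S=d^{k^2/(2k-2)}$, even with unlimited computation. Beyond that point it equals $d^k/S^{1-1/k}$. Hence, throughout the conjectured hard phase, no adaptive method does better than exhaustive search on a randomly compressed tensor.

## 1 Introduction

In Asymmetric Tensor PCA (ATPCA), one observes $N$ noisy copies of a rank-one tensor $\lambda\, v_1^*\otimes\cdots\otimes v_k^*$ and must recover its unit factors in $\mathbb R^d$. Recovery is statistically possible at $\lambda^2N\approx d$, while known polynomial-time methods need $\lambda^2N\approx d^{k/2}$ [MR14]. The range in between is the conjectured *hard phase*.

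Dudeja and Hsu [DH24] showed that $K$ passes with $S$ bits of memory require $\lambda^2NKS$ to be at least of order $d^k$. Ding, Lin and Fang [DLF26] matched this bound for even $k$, using a one-pass gradient method with $S\approx d^2$ parameters and $d^{k-2}$ samples. So mild over-parameterization saves samples. How much does each further amount save?

The bound $d^k/S$ suggests that parameters and samples can be exchanged one for one until the statistical limit is reached. We show that this is false. The sample complexity is

$$
n_*(S)=\min\left\{\frac{d^k}{\sqrt{\min(S,d^{\lfloor k/2\rfloor})\,\min(S,d^{\lceil k/2\rceil})}},\ \ \frac{d^k}{S^{1-1/k}}\right\}. \tag{1}
$$

Our contributions are as follows.

- **Theory.** We prove the lower bound $n_*(S)$ for every $S$. The main new content is the plateau at $d^{k/2}$, with its exact endpoint, and the exact exponent at every point of the hard phase. No computational conjecture is used.
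- **Algorithm.** We attain (1) in one pass. The algorithm combines standard components.

**Notations.** The order $k\ge4$ is fixed, $d\to\infty$, $h=\lfloor k/2\rfloor$ and $\ell=\lceil\log^2d\rceil$. Positive constants $C,c_0$ depend only on $k$ and on the constant in Assumption 1. We write $a\lesssim b$ if $a\le \ell^Cb$ for large $d$.

For $g=(g_1,\dots,g_k)$ and $K\subseteq[k]$, put $\mathbf g_K=\bigotimes_{i\in K}g_i$ and $\mathbf g=\mathbf g_{[k]}$. Tensors carry the Euclidean norm, and $\bullet$ denotes contraction. For an operator $B\succeq0$ on tensors, $B^K$ is its partial trace over the modes outside $K$, and $\|x\|_B^2=\langle x,Bx\rangle$. The mass of a measure $\nu$ is $|\nu|$, and $\pi$ is the standard Gaussian measure on $(\mathbb R^d)^k$.

## 2 Problem Setup

### 2.1 Problem Formulation

We observe independent samples

$$\mathbf T^{(t)}=\lambda\, v_1^*\otimes\cdots\otimes v_k^*+\mathbf E^{(t)},\qquad t\in[N],$$

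where $\lambda$ is known and $v_i^*\in\mathbb S^{d-1}$.

**Problem 1 (Signal Recovery).** Output unit vectors $\widehat v_i$ such that $\min_i|\langle\widehat v_i,v_i^*\rangle|=1-o(1)$ with probability $1-o(1)$.

### 2.2 Model Assumptions

**Assumption 1 (SNR).** $|\log\lambda|\le C_\lambda\log d$ for a constant $C_\lambda$.

**Assumption 2 (Noise).** The entries of $\mathbf E^{(t)}$ are independent standard Gaussians.

The upper bound uses only $\mathbb Ee^{\langle u,\mathbf E\rangle}\le e^{\|u\|^2/2}$, which is the noise condition of [DLF26].

### 2.3 Algorithm Constraints

We consider two classes of randomized one-pass algorithms. Neither has a restriction on running time.

**Gradient-based algorithms.** An *$S$-query algorithm* observes $S$ linear functionals of each sample. It chooses them as an arbitrary function of all earlier observations, and its memory is unlimited. This class contains the gradient methods of [DLF26]: for a model $\mathbf T(w)$ with $w\in\mathbb R^S$, those methods see a sample only through $\nabla_w\mathbf T(w)\bullet\mathbf T^{(t)}$.

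**Memory-bounded algorithms.** An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$. It updates the state by an arbitrary function of the state, the time and the current sample [DH24].

## 3 Algorithm

Pad with zeros so that $d$ is a power of two. Put $S_\circ=d^{k^2/(2k-2)}$, the point where the two terms of (1) cross. A *batch* is the sum of $N_0=\lceil\ell^{k+4}n_*(S)/\lambda^2\rceil$ fresh samples, divided by $\sqrt{N_0}$.

**Compression.** For powers of two $r_i\le d$, let $Q_i=I_{r_i}\otimes u_i^\top$, where $u_i$ is a uniformly random unit vector in $\mathbb R^{d/r_i}$. Each occurrence of $\mathbf Z$ below denotes a fresh batch compressed by $\bigotimes_iQ_i$.

**Phase I: coarse factors.**

- If $S\ge S_\circ$, take every $r_i\in(S^{1/k}/2,S^{1/k}]$. Store $\mathbf Z$, and let $x_1,\dots,x_k$ be the unit factors of its best rank-one approximation.
- If $S<S_\circ$, take $R_1=\prod_{i\le h}r_i$ and $R_2=\prod_{i>h}r_i$ as large as possible subject to $R_1,R_2\le S$. View $\mathbf Z$ as an $R_1\times R_2$ matrix. From a random unit vector $x$, run $\ell$ rounds of $y\leftarrow\mathbf Z^\top x$, $x\leftarrow\mathbf Zy$, normalizing after each product. Obtain $x_{h+1},\dots,x_k$ from the best rank-one approximation of the tensor $\mathbf Z^\top x$. Then obtain $x_1,\dots,x_h$ from that of $\mathbf Z(\bigotimes_{i>h}x_i)$.

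**Phase II: estimation.** For each $i$, contract a fresh batch with $Q_l^\top x_l$ in every mode $l\ne i$. Normalize the result to get $\widehat v_i$.

## 4 Main Results

**Theorem 1 (Main Theorem).** Let $k\ge4$ and $d\le S\le d^k$. Under Assumptions 1 and 2, there is a constant $c$ such that the following hold.

1. The algorithm of Section 3 solves Problem 1 with $N\lesssim1+n_*(S)/\lambda^2$ samples, $S$ queries per sample, and at most $\ell^cS$ bits of memory.
2. Suppose $\lambda^2N\le n_*(S)/\ell^{c}$ and the $v_i^*$ are independent and uniform. Then every $S$-query algorithm satisfies
$$\max_i\,\langle\widehat v_i,v_i^*\rangle^2\le\ell^c/d$$
with probability $1-o(1)$. If $\lambda\le d^{-22k}$, the same holds for every $S$-bit algorithm.

Below the threshold, the output is therefore no better than a random guess, up to logarithms.

**The plateau.** We have $n_*(S)=d^{k/2}$ for $d^{\lceil k/2\rceil}\le S\le S_\circ$. For example, when $k=4$,

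$$
n_*(S)=\begin{cases}d^4/S,& d\le S\le d^2,\\ d^2,& d^2\le S\le d^{8/3},\\ d^4/S^{3/4},& d^{8/3}\le S\le d^4.\end{cases}
$$

The matrix-parameterized method of [DLF26] is thus sample-optimal, up to logarithms, even against gradient methods with $d^{8/3}$ parameters and unlimited computation.

**The hard phase.** For $n=\lambda^2N=d^a$ with $1<a<k/2$, the necessary and sufficient budget is $(d^k/n)^{k/(k-1)}$, up to logarithms. The bound of [DH24] has the form $d^k/n$. At the statistical limit the budget is $d^k$, the size of the whole tensor, rather than $d^{k-1}$.

**Scope.** For query algorithms with $K$ passes, part 2 holds with $KN$ in place of $N$. Indeed, a new query can be orthogonalized against the earlier queries to the same sample, and its answer then has the law of an answer from a fresh sample.

We do not settle $k=3$. For arbitrary nonlinear memory updates, we also do not settle $\lambda\asymp1$ or multiple passes. The weaker bound of [DH24] does cover those settings.

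## 5 Proof Sketch

Let $\beta=\lambda^2N/d^k$, let $b$ be the budget, and scale the factors to be standard Gaussian vectors. By embedding into a larger dimension, the plateau and the hard phase reduce to one parameter choice:

$$m=d^{k/(2k-2)},\qquad b=m^k,\qquad \beta\ll d^{-k/2}=m^{1-k}.$$

Here the algorithm can learn nearly $m\gg\sqrt d$ nats about the signal. That much information about each factor would be enough to start tensor power iteration. We must therefore control what the information is about, as well as its amount.

**Step I: Stopping.** After each observation, we decompose the posterior into sub-Gaussian *clusters*. We stop updating any cluster whose mean is large. We also stop updating any hypothesis that has received too much signal.

**Step II: Moment bounds.** The operator norms of the Hermite moment matrices of the stopped posterior satisfy a contracting recursion. The recursion remains valid when mass is stopped, and the stopping rules supply its boundary condition. It shows that the stopped posterior has small low-degree moments.

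**Step III: Cluster bound.** Suppose that clusters with large means carry noticeable mass. A replica inequality shows that such means require the queries to concentrate on the clusters' mean tensors. Step II implies that these tensors are too spread out for a budget of $b$ to capture them. The two estimates contradict each other when $\beta m^{k-1}\ll1$. Hence almost no mass is stopped.

## A Organization

Appendix B discusses earlier work. Appendix C constructs the stopped posterior. Appendices D and E carry out Steps II and III. Appendix F proves Theorem 1.

## B Related Work

**Resource bounds for tensor PCA.** The closest works are [DH24] and [DLF26]. For $S\le d^{\lfloor k/2\rfloor}$, formula (1) agrees with the bound of [DH24]. A recent preprint [OT26] studies observation time and contraction queries in spherical tensor PCA. Our algorithm uses tensor unfolding [MR14] and the noisy power method [HP14].

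**Sketching and streaming.** Spiked matrices underlie lower bounds for non-adaptive sketches [LW16] and for rounds of adaptive sensing [KW23]. The latter paper notes that its method extends to tensors. Memory–sample bounds for other planted problems appear in [GHPS26, PGVSV26]. We know of no earlier lower bound with the exponent $k/(k-1)$.

**Techniques.** Several ideas below come from earlier work.

- Truncating posteriors is standard in memory lower bounds [Raz17, PGVSV26].
- Induction over Fourier levels of a posterior appears in [KK19].
- Treating posterior moments as matrix martingales comes from stochastic localization [Eld13].
- Decompositions into exponential tilts appear in [Eld18].
- Bounding the trace of the Fisher information by the message length is due to [BHO20].

We also use Gaussian concentration, Doob's and Ville's inequalities, and the Donsker–Varadhan inequality. Gaussian hypercontractivity states that $\|f\|_p\le(p-1)^{n/2}\|f\|_2$ for polynomials of degree $n$ and $p\ge2$.

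## C Supplementary Setup and Technical Lemmas

### C.1 Linear Experiments

A *linear experiment* has $N\le d^C$ steps, a null law $\mathbb Q$, and a $\mathbb Q$-martingale $Y_t=\sum_{s\le t}\Delta_s$ in $(\mathbb R^d)^{\otimes k}$. With $A_t=\sum_{s\le t}\mathbb E[\Delta_s\Delta_s^\top\mid\mathcal F_{s-1}]$, we require

$$\|\Delta_t\|\le d^{-10k},\qquad A_t-A_{t-1}\preceq\frac\beta NI,\qquad \operatorname{tr}(A_t-A_{t-1})\le\frac{\beta b}N. \tag{2}$$

Write $A=A_N$. The signal $g$ has a prior $\pi_0\le e^\ell\pi$ supported on $\Omega=\{g:\max_i\|g_i\|^2\le2d\}$. Given $g$, the law $\mathbb P_g$ of the observations has density $L_N(g)$ with respect to $\mathbb Q$, where

$$L_t(g)=\prod_{s\le t}(1+\langle\Delta_s,\mathbf g\rangle).$$

We take $\beta=\epsilon m/b$ with $\epsilon=\ell^{-c}$. The constant $c$ is chosen last, and no implicit constant depends on it. There are three parameter profiles.

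- **(a)** $b\ge1$ and $m=w=1$.
- **(b)** $k$ is odd, $d^h\le b\le d^{h+1}$, and $m=w=\sqrt{b/d^h}$.
- **(c)** $m=d^{k/(2k-2)}$, $b=m^k$, and $w=\sqrt d$.

Direct substitution shows that each profile satisfies $m\le\min(d,w^{k-2},\sqrt b)$ and, for $0\le j\le k$,

$$\beta\min(b,d^j)\le\epsilon\min(m,w^{2j-k}),\qquad mw^{2j-k}\le\max(1,b/d^{k-j}). \tag{3}$$

**Theorem 2.** In each profile, for $c$ large enough, any $\mathcal F_N$-measurable unit vectors $\widehat v_i$ satisfy $\max_i\langle\widehat v_i,g_i\rangle^2\lesssim1$ with probability $1-o(1)$ under $\pi_0(dg)\,\mathbb P_g$.

Until Appendix F, probabilities refer to $\mathbb Q$. Define

$$\mathcal L_t(\Theta)=\langle Y_t,\Theta\rangle-\tfrac12\|\Theta\|_{A_t}^2,\qquad \widetilde\pi_t=e^{\mathcal L_t(\mathbf g)}\pi,\qquad \Omega_i=\{g:\max_{l\ne i}\|g_l\|^2\le2d\}.$$

**Lemma 3.** With probability $1-o(1)$, we have $\|Y_t\|\le d$, $\int L_t\,d\pi_0\le d$ and $\widetilde\pi_t(\Omega_i)\le d^2$ for all $t,i$. Moreover, for all times $\tau_a$ and tensors $\Theta_a$ with $\sum_a\|\Theta_a\|\le d^{2k}$,

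$$\Big|\sum_t\log\Big(1+\sum_{a:\,\tau_a\ge t}\langle\Delta_t,\Theta_a\rangle\Big)-\sum_a\mathcal L_{\tau_a}(\Theta_a)+\sum_{a<a'}\langle\Theta_a,A_{\tau_a\wedge\tau_{a'}}\Theta_{a'}\rangle\Big|\le1. \tag{4}$$

*Proof.* Let $[Y]_t=\sum_{s\le t}\Delta_s\Delta_s^\top$. By (2), $\mathbb E\|Y_N\|^2\le d$ and $\mathbb E\|[Y]_N-A_N\|_F^2\le d^{1-20k}$. Doob's inequality gives $\|Y_t\|\le d$ and $\|[Y]_t-A_t\|_F\le d^{1-10k}$ for all $t$. In particular, $\operatorname{tr}[Y]_N\le2d$. Now (4) follows from $\log(1+x)=x-x^2/2+O(|x|^3)$.

Ville's inequality bounds by $d$ both $\int L_t\,d\pi_0$ and the $\pi$-integral of $L_t$ over $\Omega_i\cap\{\|g_i\|\le d^k\}$. On that set (4) applies. On the rest of $\Omega_i$ we have $\mathcal L_t(\mathbf g)\le\|g_i\|^2/4$, so its contribution is $o(1)$. ∎

All later high-probability events are intersected with this one.

Hölder's inequality shows that if $\nu\le e^p\pi$ with $p\ge1$, and $F\ge0$, then

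$$\int F\,d\nu\le e\max(1,|\nu|)\,\|F\|_{L^p(\pi)}. \tag{5}$$

Let $H_n(x)\in(\mathbb R^d)^{\otimes n}$ be the Hermite tensor, normalized so that $\mathbb E_\pi H_nH_n^\top$ is the projection $\mathrm{Sym}$ onto symmetric tensors. For $\mathbf n\in\mathbb N^k$, put $H_{\mathbf n}(g)=\bigotimes_iH_{n_i}(g_i)$ and $|\mathbf n|=\sum_in_i$. We only use degrees $|\mathbf n|\le\bar n:=k(\ell+3)$.

### C.2 Clusters

This subsection concerns profile (c). Put $\rho=m^2/d=m^{2/k}$. Since $k\ge4$, we have $\rho m\le d\le m^2$.

**Lemma 4.** Every measure $\mu\le e^{m+2\ell}\pi$ on $\Omega$ is the sum of a remainder of mass at most $e^{-\ell}$ and a finite mixture $\sum_\alpha p_\alpha\nu_\alpha$ of probability measures, called *clusters*. With $x_\alpha=\mathbb E_{\nu_\alpha}g$ and $q_\alpha=\|x_\alpha\|^2$, they satisfy

$$\nu_\alpha\le e^{C(\ell+q_\alpha/\rho)}\mu,\qquad \nu_\alpha\le e^{Cm}\pi,\qquad q_\alpha\le Cm,$$

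$$\|\langle g-x_\alpha,y\rangle\|_{L^p(\nu_\alpha)}\le C\sqrt{p\rho}\,\|y\|\qquad(p\ge1,\ y\in\mathbb R^{kd}).$$

*Proof.* Suppose the mass not yet assigned exceeds $e^{-\ell}$, and normalize it to a probability measure $\nu_0$. Choose $\xi$ to maximize

$$\log\mathbb E_{\nu_0}e^{\langle\xi,g\rangle}-\rho\|\xi\|^2/2,$$

breaking ties lexicographically. The maximum is nonnegative and $\nu_0\le e^{m+3\ell}\pi$, so $\rho\|\xi\|^2\le Cm$.

Let $\nu_\xi\propto e^{\langle\xi,g\rangle}\nu_0$. Its normalizing constant is at least one. Maximality gives

$$\mathbb E_{\nu_\xi}e^{\langle y,g-\rho\xi\rangle}\le e^{\rho\|y\|^2/2}\qquad\text{for all }y.$$

Hence the event $\langle\xi,g\rangle\le2\rho\|\xi\|^2+1$ has $\nu_\xi$-probability at least $1/2$. Let $\nu$ be $\nu_\xi$ conditioned on this event.

Since $\nu\le2\nu_\xi$, its mean lies within $C\sqrt\rho$ of $\rho\xi$, and the $L^p$ bound holds. Also $\nu\le2e^{2\rho\|\xi\|^2+1}\nu_0$, which gives both density bounds. Then (5) gives $q\le Cm$.

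Subtract the largest possible multiple of $\nu$ and repeat. Each step removes mass at least $e^{-Cm}$, so the process ends. ∎

**Lemma 5.** Let $\nu$ be a cluster with mean $x$. Put $q=\|x\|^2$ and $\mathbf X=\mathbb E_\nu\mathbf g$.

1. If $q\le\sqrt d$, then $\|\mathbb E_\nu H_{\mathbf n}H_{\mathbf n}^\top\|_{\rm op}\le(\ell^2\sqrt d)^{|\mathbf n|}$ for $|\mathbf n|\le\bar n$.
2. Always, $\|\mathbf X\|^2\le Cm^k$ and $\|\mathbf X-\bigotimes_ix_i\|^2\le Cm^{k-1}(1+q^2/d)$.

*Proof.* Let $z=g-x$, and let primes denote independent copies. For $2\le p\le m$, the seminorm $\phi(y)=\|\langle z_i,y\rangle\|_{L^p(\nu)}$ is $C\sqrt{p\rho}$-Lipschitz. Its Gaussian mean is at most $C\sqrt{pd}$. Gaussian concentration, together with $\nu\le e^{Cm}\pi$ and $q\le Cm$, gives

$$\|\langle z_i,z_i'\rangle\|_p=\|\phi(g_i-x_i)\|_{L^p(\nu)}\le C\sqrt{p(d+\rho m)}\le C\sqrt{pd}. \tag{6}$$

*Part 1.* If $q\le\sqrt d$, the bound (6) also holds for $\langle g_i,g_i'\rangle$. Mehler's formula reads

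$$\sum_n\zeta^n\langle H_n(y),H_n(y')\rangle=(1-\zeta^2)^{-d/2}\exp\frac{2\zeta\langle y,y'\rangle-\zeta^2(\|y\|^2+\|y'\|^2)}{2(1-\zeta^2)}.$$

For $\|y\|^2,\|y'\|^2\le2d$, the right side is bounded by a constant on the circle $|\zeta|=(\sqrt d+|\langle y,y'\rangle|)^{-1}$. Cauchy's estimate therefore gives

$$|\langle H_n(y),H_n(y')\rangle|\le C(\sqrt d+|\langle y,y'\rangle|)^n.$$

Apply Hölder's inequality to $\|\mathbb EH_{\mathbf n}H_{\mathbf n}^\top\|_F^2=\mathbb E\langle H_{\mathbf n}(g),H_{\mathbf n}(g')\rangle^2$.

*Part 2.* The first bound follows from (5) and hypercontractivity. For the second, expanding $g=x+z$ gives

$$\Big\|\mathbf X-\bigotimes_ix_i\Big\|^2\le C\sum_{|J|\ge2}q^{k-|J|}\|\mathbb E\mathbf z_J\|^2.$$

By (6), $\|\mathbb E\mathbf z_J\|^2\le Cd^{|J|/2}$. Since $d^{k/2}=m^{k-1}$, this handles $|J|\ge k-2$.

For smaller $J$, fix $i\in J$ and a unit tensor $F$, and write $|\langle F,\mathbf z_J\rangle|=\|F\bullet z_i\|\,R$. We have $\mathbb E_\nu\|F\bullet z_i\|^2\le C\rho$. Hypercontractivity, conditionally on $g_i$, gives $\|R\|_{L^p(\pi)}\le C(p+q)^{(|J|-1)/2}$. By (5), $\mathbb E_\nu R^2\le Cm^{|J|-1}$.

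Thus $\|\mathbb E\mathbf z_J\|^2\le C\rho m^{|J|-1}$. The corresponding term is at most $Cq^2\rho m^{k-3}=Cm^{k-1}q^2/d$. ∎

### C.3 The Stopped Posterior

Define

$$\Psi_t(g)=\sum_{K\subseteq[k]}\langle\mathbf g_K,A_t^K\mathbf g_K\rangle,\qquad\Psi_*=\sqrt\epsilon\,m.$$

Start from $\mu_0=\pi_0$. At step $t$, split $(1+\langle\Delta_t,\mathbf g\rangle)\mu_{t-1}$ into an active part $\mu_t$ and a stopped part $\varphi_t$, by the following rules in order.

- **(S1)** Stop every $g$ with $\Psi_t(g)>\Psi_*$.
- **(S2)** Stop every $g$ with $L_t(g)>e^{m+\ell}$.
- **(S3)** In profile (c), apply Lemma 4 to what is left. Stop the remainder and every *bad* cluster, meaning one with $q_\alpha>\sqrt d$.

Both $\mu_t$ and $\varphi_t$ are at most $L_t\pi_0$.

The predictable weight $\omega_t=3-\Psi_t/\Psi_*$ lies in $[1,3]$, $\mu_{t-1}$-almost everywhere, by (2). Summation by parts gives two expressions for the same measure:

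$$
\chi_t:=3\pi_0+\sum_{s\le t}\omega_s\langle\Delta_s,\mathbf g\rangle\mu_{s-1}
=\omega_t\mu_t+\sum_{s\le t}\omega_s\varphi_s+\sum_{s\le t}\frac{\Psi_s-\Psi_{s-1}}{\Psi_*}\mu_{s-1}. \tag{7}
$$

The first expression shows that $\chi_t$ is a martingale. The second shows that it is positive and dominates $\mu_t+\sum_{s\le t}\varphi_s$. Put

$$M_{\mathbf n}=\max_t\Big\|\int H_{\mathbf n}H_{\mathbf n}^\top\,d\chi_t\Big\|_{\rm op}.$$

We have $\chi_t\le3\pi_0+\sum_{s<t}\mu_s$ and $|\mu_s|\le d$. Apply (5) to $\pi_0$. To $\mu_s$, apply (5) in profiles (a) and (b), and Lemma 5 in profile (c). This gives

$$M_{\mathbf n}\le d^C(\ell^2w)^{|\mathbf n|}\qquad(|\mathbf n|\le\bar n). \tag{8}$$

## D Proof of the Moment Bounds

### D.1 Proof Outline

Let $\mathbf 1_J$ be the indicator vector of $J$. The key step is the following recursion, in which $J$ and $J'$ range over subsets of the support of $\mathbf n$.

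**Lemma 6.** With probability $1-o(1)$, for all $|\mathbf n|\le\bar n-k$,

$$M_{\mathbf n}\lesssim\ell^{2|\mathbf n|}+\sum_J\min\Big\{\beta\min(b,d^{|J|})\,M_{\mathbf n-\mathbf 1_J+\mathbf 1_{J^c}},\ \ \Psi_*\sum_{J'\supseteq J}M_{\mathbf n-\mathbf 1_{J'}}\Big\}. \tag{9}$$

Iterating (9) down from (8) gives the bounds we need.

**Proposition 7.** With probability $1-o(1)$, the following hold for all $i$, all $K\subseteq[k]$ and all unit $y\in\mathbb R^d$.

1. $M_{\mathbf 1_{[k]}}\lesssim m$ and $M_{2\mathbf 1_K}\lesssim\max(1,mw^{2|K|-k})$.
2. $\int\Psi_N^2\,d\chi_N\lesssim\epsilon^2m^2$ and $\int\langle y,g_i\rangle^4\,d\chi_N\lesssim1$.
3. $\int\|y\otimes\mathbf g_{[k]\setminus i}\|_A^4\,d\chi_N\lesssim(\langle y,A^{\{i\}}y\rangle+m/d)^2$, where $y$ occupies mode $i$.
4. In profile (c), $\int f(g_i)^2\,d\chi_N\lesssim m^{k-2}\|f\|_{L^2(\pi)}^2$ for every polynomial $f$ of degree at most $2k$.

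### D.2 Proof Details

*Proof of Lemma 6.* Let $B$ denote the sum over $J$ in (9). Consider the matrix martingale $Z_t=\int H_{\mathbf n}H_{\mathbf n}^\top d\chi_t$ and its predictable quadratic variation

$$W=\sum_t\mathbb E[(Z_t-Z_{t-1})^2\mid\mathcal F_{t-1}].$$

We first show, pathwise, that

$$\|W\|_{\rm op}\lesssim M_{\mathbf n}B. \tag{10}$$

Fix a unit tensor $F$ and put $f=\langle F,H_{\mathbf n}\rangle$. Write $A_t-A_{t-1}=\sum_au_{t,a}u_{t,a}^\top$. Then

$$\langle F,WF\rangle=\sum_{t,a}\Big\|\int\omega_tf\,\langle u_{t,a},\mathbf g\rangle H_{\mathbf n}\,d\mu_{t-1}\Big\|^2.$$

The Hermite recurrence in one mode is

$$\langle u,x\rangle H_n=\sqrt{n+1}\,u\bullet H_{n+1}+\sqrt n\,\mathrm{Sym}(u\otimes H_{n-1}). \tag{11}$$

Applying it in every mode gives $\langle u,\mathbf g\rangle H_{\mathbf n}=\sum_JU_J(u)$, where

$$U_J(u)=a_J\,\mathrm{Sym}\big(u\bullet_{J^c}H_{\mathbf n-\mathbf 1_J+\mathbf 1_{J^c}}\big)=\sum_{J'\supseteq J}a_{J,J'}\,\mathrm{Sym}\big((u\bullet\mathbf g_{J'^c})\otimes H_{\mathbf n-\mathbf 1_{J'}}\big).$$

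Here $\bullet_{J^c}$ contracts one index in each mode of $J^c$, and $\mathrm{Sym}$ acts within each mode. All coefficients have absolute value at most $\bar n^{k/2}$. The second expression comes from solving (11) for its first term in each mode of $J^c$. Both identities are immediate for product tensors $u$ and extend by linearity.

We bound the contribution of $U_J$ in two ways. Put $\mathbf n'=\mathbf n-\mathbf 1_J+\mathbf 1_{J^c}$. Using the first expression, the contribution is

$$\lesssim\sum_t\|(A_t-A_{t-1})^{J^c}\|_{\rm op}\Big\|\int\omega_tfH_{\mathbf n'}\,d\mu_{t-1}\Big\|^2\lesssim\beta\min(b,d^{|J|})\,M_{\mathbf n'}M_{\mathbf n},$$

by (2) and Cauchy–Schwarz.

For the second expression, apply Cauchy–Schwarz to each coordinate of $u\bullet\mathbf g_{J'^c}$. Note that $\sum_a\|u_{t,a}\bullet\mathbf g_{J'^c}\|^2\le\Psi_t-\Psi_{t-1}$. The term $J'$ therefore contributes

$$\lesssim M_{\mathbf n-\mathbf 1_{J'}}\sum_t\int f^2\,(\Psi_t-\Psi_{t-1})\,d\mu_{t-1}\le\Psi_*M_{\mathbf n-\mathbf 1_{J'}}M_{\mathbf n},$$

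where the last step uses (7). This proves (10).

The matrix Freedman inequality [Tro11] concerns a symmetric $D\times D$ martingale whose increments have norm at most $R$. It bounds the probability that the martingale ever moves by $x$ in norm, while $\|W\|_{\rm op}\le v$, by

$$2D\exp\big(-x^2/(2v+2Rx/3)\big).$$

For each dyadic $x\ge\max(1,2\|Z_0\|_{\rm op})$, stop $Z_t$ when its norm first exceeds $2x$. Its increments are then at most $x/d$. Hence

$$\mathbb Q\big(x<M_{\mathbf n}\le2x,\ \|W\|_{\rm op}\le x^2/\ell^3\big)\le2d^{\bar n}e^{-c_0\ell^3}.$$

Take a union bound over $\mathbf n$ and over the dyadic values allowed by (8). Outside the resulting event, either $M_{\mathbf n}\le4\max(1,\|Z_0\|_{\rm op})$, which is at most $C\ell^{2|\mathbf n|}$ by (5), or $M_{\mathbf n}^2\lesssim\|W\|_{\rm op}$. In the second case, (10) finishes the proof. ∎

*Proof of Proposition 7.* We compare $M_{\mathbf n}$ with two functions $\Lambda$. Throughout, $\mathbf n'=\mathbf n-\mathbf 1_J+\mathbf 1_{J^c}$, so $|\mathbf n'|=|\mathbf n|+k-2|J|$.

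First take $\Lambda(\mathbf n)=\max(1,mw^{|\mathbf n|-k})$ on vectors whose entries all have the same parity. This class is preserved by $\mathbf n\mapsto\mathbf n'$. We claim that

$$\min(m,w^{2|J|-k})\,\Lambda(\mathbf n')\le\Lambda(\mathbf n).$$

This is immediate if $\Lambda(\mathbf n')=mw^{|\mathbf n'|-k}$. Otherwise $\Lambda(\mathbf n')=1$ and $|\mathbf n'|<k$, so all entries of $\mathbf n'$ are even. All entries of $\mathbf n$ are then odd, and $\Lambda(\mathbf n)\ge m$. By (3), the first option in (9), evaluated on $\Lambda$, is at most $\epsilon\Lambda(\mathbf n)$.

Second, in profile (c), take $\Lambda(\mathbf n)=m^{|\mathbf n|/3}+d^{-2k}w^{|\mathbf n|}$ on all vectors. Note that $m^{1/3}\le w$. For $|J|\le2\le k/2$, the first option in (9) is at most $\epsilon\Lambda(\mathbf n)$. For $|J|\ge3$, the second option is at most $2^k\sqrt\epsilon\,\Lambda(\mathbf n)$.

In either case, let $\theta_j$ be the maximum of $M_{\mathbf n}/(\ell^{2|\mathbf n|}\Lambda(\mathbf n))$ over the relevant vectors with $|\mathbf n|\le k(3+j)$. By (8) and (9),

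$$\theta_\ell\le d^C,\qquad\theta_j\le\ell^C(1+\sqrt\epsilon\,\theta_{j+1}).$$

For $c$ large, $\ell^C\sqrt\epsilon\le1/2$, and so $\theta_0\lesssim1$. The first choice of $\Lambda$ proves part 1.

The second choice gives $M_{\mathbf n}\lesssim m^{|\mathbf n|/3}$ for $|\mathbf n|\le3k$. For $\mathbf n=j\mathbf 1_{\{i\}}$ with $j\le2k$, only $J=\emptyset$ and $J=\{i\}$ occur in (9). Therefore

$$M_{\mathbf n}\lesssim1+d^{-k/2}m^k+d^{1-k/2}m^{k-2/3}\lesssim m^{7/3-2/k}\le m^{k-2}.$$

This proves part 4.

For parts 2 and 3, let $B\succeq0$ act on the modes in $K_0$. Since $g_ig_i^\top=I+\sqrt2H_2(g_i)$,

$$\langle\mathbf g_{K_0},B\mathbf g_{K_0}\rangle=\sum_{K\subseteq K_0}2^{|K|/2}\langle B^K,H_{2\mathbf 1_K}\rangle. \tag{12}$$

Suppose $\|B^K\|_{\rm op}\le\beta'd^{k-|K|}$ for all $K\subseteq K_0$. Then $\|B^K\|_F^2\le\operatorname{tr}B\cdot\min(\operatorname{tr}B,\beta'd^{k-|K|})$. Part 1 and (3) give

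$$\int\langle\mathbf g_{K_0},B\mathbf g_{K_0}\rangle^2\,d\chi_N\lesssim(\operatorname{tr}B+\beta'b)^2.$$

Taking $B=A^{K_0}$ and $\beta'=\beta$ bounds $\Psi_N$. Taking $B$ to be the compression of $A$ to $y$ in mode $i$, with $\beta'=\beta/d$, proves part 3. Finally, (12) with $B=yy^\top$, together with $m\le w^{k-2}$, gives the fourth-moment bound. ∎

## E Proof of the Cluster Bound

### E.1 Proof Outline

This appendix concerns profile (c), on the event of Proposition 7.

**Proposition 8.** With probability $1-o(1)$, the bad clusters, summed over all times, have total weight $o(1)$.

For a bad cluster $\alpha$, let $\tau_\alpha$ be the time at which it is stopped, and put

$$\mathbf X_\alpha=\mathbb E_{\nu_\alpha}\mathbf g,\qquad\gamma_\alpha=\|\mathbf X_\alpha\|_A^2.$$

A *population* is a family of bad clusters of total weight at least $1/(2\ell)$. We write $\mathsf E$ for the average over a population with probabilities proportional to $p_\alpha$. Let $\bar\nu$ be the resulting law of $(\tau_\alpha,g)$, where $g\sim\nu_\alpha$. Lemmas 3 and 4 and (7) give

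$$\nu_\alpha\le e^{C(\ell+q_\alpha/\rho)}\widetilde\pi_{\tau_\alpha},\qquad \bar\nu(\{t\}\times\cdot)\le e^{2\ell}\widetilde\pi_t,\qquad\mathsf E\nu_\alpha\le2\ell\,\chi_N. \tag{13}$$

The first lemma bounds the cluster means in terms of $\gamma_\alpha$.

**Lemma 9 (Replica inequality).** With probability $1-o(1)$, the following holds for every population, mode $i$, orthogonal projection $P$ of rank $n\ge1$, and integer $1\le s\le d$:

$$\mathsf E\|Px_{\alpha,i}\|^2\lesssim1+\frac{\mathsf Eq_\alpha}\rho+\frac ns+s(\mathsf E\gamma_\alpha+\epsilon).$$

The second lemma shows that the means of different clusters have small overlaps. For a family $y=(y_\alpha)$, and independent $\alpha,\alpha'$, define

$$\mathcal R(y)=\mathsf E\langle y_\alpha,y_{\alpha'}\rangle^{2k}=\|\mathsf Ey_\alpha^{\otimes2k}\|^2.$$

Cauchy–Schwarz gives $\mathsf E\langle y_\alpha,z_{\alpha'}\rangle^{2k}\le\sqrt{\mathcal R(y)\mathcal R(z)}$. With Minkowski's inequality, this shows that $\mathcal R^{1/(4k)}$ is subadditive.

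**Lemma 10.** Fix a population and a mode $i$, and put $r=1+\max_\alpha q_\alpha/\rho$. There is a decomposition $x_{\alpha,i}=\widetilde x_\alpha+e_\alpha$ such that $\|e_\alpha\|^2\lesssim r$, $\mathcal R(e)\lesssim r^k$, and

$$\mathcal R(P\widetilde x)\lesssim\delta^2\max_\alpha\|P\widetilde x_\alpha\|^{2k}+m^{k-2}$$

for every orthogonal projection $P$, where $\delta=\min(1,\|PA^{\{i\}}P\|_{\rm op}+m/d)$.

### E.2 Proof Details

*Proof of Lemma 9.* It suffices to treat $P$ in a $1/d$-net, in operator norm, of the rank-$n$ projections. Such a net has size at most $e^{Cnd\log d}$. For $\xi=(\tau,g^1,\dots,g^s)\in[N]\times\Omega^s$, put

$$\Theta(\xi)=\sum_{j\le s}\mathbf g^j,\qquad V(\xi)=\frac1{4s}\Big\|P\sum_{j\le s}g_i^j\Big\|^2.$$

Let $\sigma$ be the product of counting measure and $\pi^{\otimes s}$, restricted to $[N]\times\Omega^s$. Then $\int e^V\,d\sigma\le N2^{n/2}$.

For fixed $\xi_1,\dots,\xi_d$, the product $\prod_t\big(1+\sum_{a:\tau_a\ge t}\langle\Delta_t,\Theta_a\rangle\big)$ is positive and has mean one. Apply Markov's inequality, (4), and a union bound over $i,n,s,P$. With probability $1-o(1)$,

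$$\log\int\exp\Big(\sum_{a\le d}\big[\mathcal L_{\tau_a}(\Theta_a)+V(\xi_a)\big]-\sum_{a<a'}\langle\Theta_a,A_{\tau_a\wedge\tau_{a'}}\Theta_{a'}\rangle\Big)d\sigma^{\otimes d}\le Cnd\log d.$$

This event does not depend on the population.

Given a population, let $\Xi$ be the law of $\xi$ obtained by drawing $\alpha$, setting $\tau=\tau_\alpha$, and drawing $g^1,\dots,g^s$ independently from $\nu_\alpha$. Apply the Donsker–Varadhan inequality to $\Xi^{\otimes d}$ and divide by $d$:

$$\mathbb E_\Xi V\le\mathrm{KL}(\Xi\|\sigma)-\mathbb E_\Xi\mathcal L_\tau(\Theta)+\frac d2\sum_t\big\|\mathbb E_\Xi[\Theta\mathbb 1_{\tau\ge t}]\big\|^2_{A_t-A_{t-1}}+Cn\log d.$$

We estimate each term. Jensen's inequality gives $\mathbb E_\Xi V\ge\frac s4\mathsf E\|Px_{\alpha,i}\|^2$. Convexity of relative entropy and (13) give

$$\mathrm{KL}(\Xi\|\sigma)\le s\,\mathbb E_{\bar\nu}\mathcal L_\tau(\mathbf g)+Cs(\ell+\mathsf Eq_\alpha/\rho).$$

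Independence within a cluster gives

$$\mathbb E_\Xi\mathcal L_\tau(\Theta)\ge s\,\mathbb E_{\bar\nu}\mathcal L_\tau(\mathbf g)-\tbinom s2\mathsf E\gamma_\alpha.$$

Finally, by Cauchy–Schwarz, (13) and Proposition 7(1), the sum over $t$ is at most $2\ell s^2\beta M_{\mathbf 1_{[k]}}\lesssim s^2\beta m$. Moreover, $d\beta m=\epsilon dm^{2-k}\le\epsilon$. Combine these estimates and divide by $s$. ∎

*Proof of Lemma 10.* Under $\widetilde\pi_t$, the factor $g_i$ is Gaussian given the other factors. Its covariance is $\Sigma=(I+D)^{-1}$, where

$$\langle y,Dy\rangle=\|y\otimes\mathbf g_{[k]\setminus i}\|_{A_t}^2.$$

Its mean is $\widehat x=\Sigma\,(Y_t\bullet\mathbf g_{[k]\setminus i})$, which has norm at most $d^C$ on $\Omega_i$. Evaluate these at $t=\tau_\alpha$, and put

$$\zeta=g_i-\widehat x,\qquad\widetilde x_\alpha=\mathbb E_{\nu_\alpha}\widehat x,\qquad e_\alpha=\mathbb E_{\nu_\alpha}\zeta.$$

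Since $\Sigma\preceq I$, Jensen's inequality, (13) and Lemma 3 give $e^{\langle e_\alpha,y\rangle}\le d^2e^{C(\ell+r)+\|y\|^2/2}$ for all $y$. Hence $\|e_\alpha\|^2\lesssim r$.

We will use the following consequence of (13), Lemma 3 and conditional hypercontractivity.

> $(*)$ Let $G$ be a polynomial in $\zeta$ of degree at most $2k$, whose coefficients depend on $\tau$ and the other factors. Outside a set of $\bar\nu$-measure $e^{-\ell}$, $|G|$ is at most $\ell^C$ times its conditional Gaussian $L^2$ norm.

All integrands below are polynomially bounded in $d$ after normalization, so these exceptional sets are negligible.

By $(*)$, $\mathbb E_{\bar\nu}\langle\zeta,y\rangle^{2k}\lesssim\|y\|^{2k}$. Taking $y=e_{\alpha'}$ and using Jensen's inequality gives $\mathcal R(e)\lesssim r^k$.

For a polynomial $f$ in $g_i$, let $\bar f$ denote its conditional Gaussian mean. We claim that

$$\mathbb E_{\bar\nu}\bar f^{\,2}\lesssim m^{k-2}\|f\|_{L^2(\pi)}^2\qquad(\deg f\le2k). \tag{14}$$

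The bound holds for $f$ itself by Proposition 7(4) and (13). By the Hermite expansion, the conditional variance of $f$ is at most $\sum_{j\ge1}\|\overline{\nabla^jf}\|^2$. Also $\|\nabla^jf\|_{L^2(\pi)}\le C\|f\|_{L^2(\pi)}$. Applying $(*)$ to $f-\bar f$ proves (14) by induction on the degree.

Let $\mathrm{He}(u;v)=\mathbb E(u+\sqrt{-v}\,Z)^{2k}$, with $Z$ standard normal. This is the monic Hermite polynomial of degree $2k$ for variance $v$. By homogeneity, $u^{2k}\le2\,\mathrm{He}(u;v)+Cv^k$.

For $f_y(g_i)=\mathrm{He}(\langle y,g_i\rangle;\|y\|^2)$, we have $\bar f_y=\mathrm{He}(\langle y,\widehat x\rangle;v_y)$, where

$$v_y=\langle y,(I-\Sigma)y\rangle\le\min(\|y\|^2,\langle y,Dy\rangle).$$

For $y$ in the range of $P$, Proposition 7(3) therefore gives

$$\mathbb E_{\bar\nu}v_y^k\le\|y\|^{2k-4}\,\mathbb E_{\bar\nu}v_y^2\lesssim\delta^2\|y\|^{2k}.$$

Now put $y_\alpha=P\widetilde x_\alpha$ and $f=\mathsf Ef_{y_\alpha}$. Then $\|f\|_{L^2(\pi)}^2=(2k)!\,\mathcal R(y)$. By Jensen's inequality and (14),

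$$\mathcal R(y)\le\mathsf E_{\alpha'}\mathbb E_{\bar\nu}\langle\widehat x,y_{\alpha'}\rangle^{2k}\lesssim\sqrt{m^{k-2}\mathcal R(y)}+\delta^2\max_\alpha\|y_\alpha\|^{2k}.$$

Solving this inequality proves the lemma. ∎

*Proof of Proposition 8.* By Lemmas 4 and 5, every bad cluster satisfies

$$1\le\Gamma_\alpha:=\gamma_\alpha+q_\alpha^2/d\le m.$$

There are $O(\log d)$ dyadic ranges of $\Gamma_\alpha$. It suffices to show that each has weight less than $1/\ell$. Suppose instead that the clusters with $\Gamma_\alpha\in[\Gamma,2\Gamma]$ have weight at least $1/\ell$, where $1\le\Gamma\le m$.

*Step 1: size of the means.* Order the eigenvectors of $A^{\{i\}}$ by decreasing eigenvalue. Let $P_{i,0}$ project onto those of index at most $m$. For $j\ge1$, let $P_{i,j}$ project onto those of index in $(2^{j-1}m,2^jm]$. Since $\operatorname{tr}A\le m$, every nonzero $P_{i,j}$ has $\delta\le4\cdot2^{-j}$ in Lemma 10.

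Put $r=1+\max_\alpha q_\alpha/\rho$. Lemma 9 with $s=\lceil\sqrt{2^jm/\Gamma}\,\rceil$ gives

$$\mathsf E\|P_{i,j}x_{\alpha,i}\|^2\lesssim r+\sqrt{2^jm\Gamma}.$$

There are $O(\log d)$ pairs $(i,j)$. By Markov's inequality, after discarding at most half of the weight, this bound holds for every remaining cluster and every pair. What remains is still a population, and we use it from now on. Since $q_\alpha\le Cm$, the decomposition of Lemma 10 satisfies

$$\|P_{i,j}\widetilde x_\alpha\|^2\lesssim r+\min\big(m,\sqrt{2^jm\Gamma}\big).$$

*Step 2: overlaps.* Because $k\ge4$,

$$4^{-j}\min\big(m,\sqrt{2^jm\Gamma}\big)^k\le4^{-j}(2^jm\Gamma)^2m^{k-4}=m^{k-2}\Gamma^2.$$

Also $q_\alpha^2\le2d\Gamma$, $\rho^k=m^2$ and $d\le m^2$, so

$$r^k\lesssim1+(d\Gamma)^2m^{k-6}\lesssim m^{k-2}\Gamma^2.$$

Lemma 10 and subadditivity now give, for every $i$,

$$\mathsf E\langle x_{\alpha,i},x_{\alpha',i}\rangle^{2k}\lesssim m^{k-2}\Gamma^2. \tag{15}$$

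*Step 3: the budget.* By (2), $\|A\|_F\le\beta\sqrt b=\epsilon m^{1-k/2}$. Cauchy–Schwarz, Hölder's inequality and (15) give

$$\mathsf E\Big\|\bigotimes_ix_{\alpha,i}\Big\|_A^2\le\|A\|_F\Big(\mathsf E\prod_i\langle x_{\alpha,i},x_{\alpha',i}\rangle^2\Big)^{1/2}\lesssim\epsilon\Gamma.$$

Lemma 5(2) and $A\preceq\epsilon m^{1-k}I$ then give $\mathsf E\gamma_\alpha\lesssim\epsilon\Gamma$.

Finally, apply Lemma 9 with $P=I$ and $s=\lceil\sqrt{d/(\epsilon\Gamma)}\,\rceil$, and sum over $i$. The term $\mathsf Eq_\alpha/\rho$ is absorbed into the left side, because $\rho$ is a positive power of $d$. We obtain $\mathsf Eq_\alpha\lesssim\sqrt{\epsilon d\Gamma}$.

By Markov's inequality, some cluster has $\Gamma_\alpha\lesssim\epsilon\Gamma$. For $c$ large, this contradicts $\Gamma_\alpha\ge\Gamma$. ∎

## F Proof of the Main Theorem

### F.1 Proof of Theorem 2

The total mass $|\mu_t|+\sum_{s\le t}|\varphi_s|$ is a $\mathbb Q$-martingale that starts at one. With probability $1-o(1)$, its predictable quadratic variation is at most

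$$\beta M_{\mathbf 0}M_{\mathbf 1_{[k]}}\lesssim\epsilon m^2/b\le\epsilon.$$

Stop the martingale just before this bound would be exceeded, and apply Chebyshev's inequality. For $c$ large, the total mass tends to one in probability.

Each rule stops mass $o(1)$ in probability.

- By Proposition 7(2), rule (S1) stops at most $\Psi_*^{-2}\int\Psi_N^2\,d\chi_N\lesssim\epsilon$.
- Under $\mathbb P_g$, the process $L_t(g)\exp(-\|\mathbf g\|_{A_t}^2)$ is a supermartingale. Rule (S2) acts only at the first time that $L_t(g)>e^{m+\ell}$, and only if $\|\mathbf g\|_{A_t}^2\le m$. Since $\varphi_t\le L_t\pi_0$, Ville's inequality bounds the expected mass it stops by $e^{-\ell}$.
- Rule (S3) stops at most $Ne^{-\ell}+o(1)$, by Proposition 8.

Hence $|\mu_N|\to1$ in probability. By Proposition 7(2), all but $o(1)$ of this mass lies in $G=\{g:\max_i\langle\widehat v_i,g_i\rangle^2\le\ell^C\}$. Therefore

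$$\mathbb P(g\in G)=\mathbb E_{\mathbb Q}\int_GL_N\,d\pi_0\ge\mathbb E_{\mathbb Q}\,\mu_N(G)\ge1-o(1).\qquad∎$$

### F.2 Proof of Theorem 1, Part 2

Write $d_0$ for the dimension in Theorem 1, and keep $d$ for the dimension of the linear experiment.

- If $S\le d_0^h$, use profile (a) with $d=d_0$ and $b=S$.
- If $k$ is odd and $d_0^h<S\le d_0^{h+1}$, use profile (b) with $d=d_0$ and $b=S$.
- Otherwise, use profile (c) with $d=\max(d_0,\lceil S^{(2k-2)/k^2}\rceil)$.

In all three cases,

$$d_0\le d\le d_0^2,\qquad b\ge S,\qquad n_*(S)/d_0^k\le Cm/b. \tag{16}$$

We may assume $\lambda\le d_0^{-22k}$ for query algorithms as well. A sample has the law of the normalized sum of $R$ samples with SNR $\lambda/\sqrt R$, and the same queries can be made to each of them. This preserves $\lambda^2N$, and $R$ is polynomial in $d$.

**The prior.** Let $g_i^\circ$ consist of the first $d_0$ coordinates of $g_i$. Let $\pi_0$ be $\pi$ conditioned on $\Omega$ and on $\big|\|g_i^\circ\|^2/d_0-1\big|\le d^{-k}$ for all $i$. This event has probability at least $d^{-C}$, so $\pi_0\le e^\ell\pi$.

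The vectors $v_i^*=g_i^\circ/\|g_i^\circ\|$ are independent and uniform. Replace $\bigotimes_iv_i^*$ by $\theta=d_0^{-k/2}\bigotimes_ig_i^\circ$. This changes the law of the data by relative entropy $O(\lambda^2Nd^{-2k})=o(1)$.

**The increments.** Let $F_t$ be the vector of answers, or the memory state, at step $t$. Let $\mathcal F_t$ be generated by the algorithm's randomness and $F_1,\dots,F_t$. Let $\mathbb Q$ be the law under pure noise. With $\widetilde{\mathbf T}=\mathbf T\,\mathbb 1\{\|\mathbf T\|\le d^k\}$, define

$$\Delta_t=\lambda d_0^{-k/2}\,\mathbb E_{\mathbb Q}[\widetilde{\mathbf T}^{(t)}\mid\mathcal F_t],$$

padded with zeros. These are martingale differences of norm at most $d^{-10k}$.

Condition on $\mathcal F_{t-1}$. By Jensen's inequality, the second-moment matrix of $\mathbb E[\widetilde{\mathbf T}\mid F_t]$ is at most $I$. For $S$ linear queries, $\mathbb E\|\mathbb E[\mathbf T\mid F_t]\|^2\le S$. For an $S$-bit state, the Gaussian moment generating function gives

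$$\|\mathbb E[\mathbf T\mid F_t=a]\|^2\le2\log\frac1{\mathbb Q(F_t=a)},$$

so the same expectation is at most $2S\log2$. Since $\mathbb E\|\mathbf T-\widetilde{\mathbf T}\|^2\le e^{-d}$, the trace of the second-moment matrix is at most $3S$ in both cases. By (16), condition (2) holds once the constant in Theorem 1 is large enough.

**The approximation.** The true one-step likelihood ratio is

$$\mathbb E_{\mathbb Q}\big[e^{\lambda\langle\theta,\mathbf T^{(t)}\rangle-\lambda^2\|\theta\|^2/2}\,\big|\,\mathcal F_t\big].$$

It differs from $1+\langle\Delta_t,\mathbf g\rangle$ by $O(\lambda^2)$ in conditional $L^2(\mathbb Q)$. The latter is at least $1/2$, so the one-step relative entropy is $O(\lambda^4)$.

By the chain rule, the true transcript is within relative entropy $O(N\lambda^4)=o(1)$ of the linear experiment. Pinsker's inequality and Theorem 2 finish the proof. ∎

### F.3 Proof of Theorem 1, Part 1

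For a matrix $V$ and a standard Gaussian vector $G$, a Chernoff bound gives $\Pr(\|VG\|^2\le t\|V\|_F^2)\le\sqrt{et}$. Hence $\|Q_iv_i^*\|^2\ge r_i/(d\ell)$ for all $i$, with probability $1-o(1)$.

The $Q_i$ have orthonormal rows. So each $\mathbf Z$ is a fixed rank-one tensor of some norm $\sigma$, plus noise that is sub-Gaussian with parameter one, and

$$\sigma^2\ge\ell^4\,n_*(S)\prod_i\frac{r_i}d.$$

The right side is at least $\ell^3\max_ir_i$ in both cases. When $S<S_\circ$, it is also at least $\ell^3\sqrt{R_1R_2}$.

A net argument bounds the correlation of the noise with all unit rank-one tensors by $C\sqrt{\max_ir_i+\log d}$, with probability $1-o(1)$. It follows that whenever the squared signal is at least $\ell\max_ir_i$, the best rank-one approximation has overlap at least $1/2$ with each factor. This settles Phase I when $S\ge S_\circ$.

When $S<S_\circ$, let $a$ be the squared overlap of $x$ with the left singular vector of the signal. Initially $a\ge1/(\ell R_1)$ with probability $1-o(1)$. If $\sigma^2a\ge\ell$, one product gives squared overlap

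$$a'\ge c_0\min(1,\sigma^2a/R_2)$$

with probability $1-O(1/d)$. Since $R_1\le R_2$, both $\sigma^2a$ and $\sigma^2a'$ exceed $\ell$. A full round therefore replaces $a$ by at least

$$c_0^2\min\Big(1,\frac{\sigma^2}{R_1},\frac{\sigma^4a}{R_1R_2}\Big)\ge\min(c_0^2,2a).$$

After $\ell$ rounds the overlap is constant, and both rank-one approximations succeed.

In Phase II, the squared signal in mode $i$ is at least

$$4^{-k}\ell^4n_*(S)\prod_{l\ne i}\frac{r_l}d\ge4^{-k}\ell^3d.$$

The squared norm of the noise is $O(d)$ with probability $1-o(1)$. Thus $|\langle\widehat v_i,v_i^*\rangle|=1-o(1)$.

The algorithm uses $O(\ell)$ batches, makes at most $S$ queries per sample, and stores $O(S)$ numbers. Keeping $C\log d$ bits per number adds negligible error at each step. ∎
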